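# The Memory Cost of an Unknown Link in Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When the link function of a generalized linear bandit is known, regret $\tilde O(d\sqrt T)$ is attainable by an online algorithm that stores $O(d^2)$ numbers, whatever the horizon $T$. Jun, Bhargava, Nowak and Willett, who proved this, asked for an extension to unknown links. We show that no extension can keep both guarantees, and we determine the trade-off between them.

Suppose the learner knows only that the slope of the link lies between two positive constants. Up to factors $\mathrm{poly}(d)\,T^{o(1)}$, and provided $d/\log T\to\infty$, the optimal regret with $S$ bits of memory is
$$\sqrt T+T^{2/3}/S^{1/3}.$$
Thus square-root regret requires about $\sqrt T$ bits, and the best exponent for polylogarithmic memory is $2/3$. The upper bound holds for any fixed sequence of arm sets and does not depend on the number of arms. The lower bound uses two arms, allows unlimited computation, and needs no complexity assumption. It rests on a streaming inequality that may be useful elsewhere.

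## 1 Introduction

We study how much a generalized linear bandit (GLB) learner must remember when it does not know the link function. In round $t$ the learner receives a set of arms $\mathcal X_t\subset\mathbb R^d$, pulls $x_t\in\mathcal X_t$, and observes a reward with mean $\mu(x_t^\top\theta^*)$. The vector $\theta^*$ is unknown and the link $\mu$ is increasing.

Filippi et al. [9] introduced the problem with $\mu$ known. Their algorithm keeps the whole history. Jun et al. [14] removed this cost with GLOC, which has regret $\tilde O(d\sqrt T)$ and stores $O(d^2)$ numbers. The first question they left open is whether their approach extends to single index models, where $\mu$ is unknown.

Single index bandits have since received much attention. Kang et al. [16] obtain $\sqrt T$ regret with $O(d)$ stored numbers when the arms are drawn independently from a known density, and they leave adversarial arms open. Ma and Cai [17] and Arya and Ong [2] study related models with action-specific indices. Dey et al. [5] prove a $T^{2/3}$ lower bound, which is statistical and uses links that are not monotone. Diakonikolas et al. [7] allow adversarial arms with monotone rewards, but compare against a random arm. To our knowledge, none of this work identifies memory as an obstacle.

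There is good reason to expect no obstacle. The best arm depends only on $\theta^*$, so the learner never needs to estimate $\mu$.

*Nevertheless, we prove that an unknown link forces every learner with square-root regret to use memory that grows polynomially with the horizon.*

We first give an algorithm, HashCut, for each memory budget (Section 3). It hashes observations by their predicted index, keeps statistics for a few random buckets, and converts these into confidence sets that are valid for every link. We then show that its trade-off is optimal (Section 4). The existing memory lower bound for noisy parities has too weak a dependence on the noise to give the right exponent, so we prove a stronger one (Section 5). Table 1 summarizes the results.

| Algorithm | Link | Arm sets | Memory | Regret |
|---|---|---|---|---|
| GLOC [14] | known | arbitrary | $O(d^2)$ numbers | $\tilde O(\sqrt T)$ |
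| ESTOR [16] | unknown | i.i.d., known density | $O(d)$ numbers | $\tilde O(\sqrt T)$ |
| HashCut (Theorem 1) | unknown | any fixed sequence | $S$ bits | $\tilde O(\sqrt T+T^{2/3}S^{-1/3})$ |
| Any learner (Theorem 2) | unknown | two arms per round | $S\le\sqrt T$ bits | $\ge T^{2/3-\epsilon}S^{-1/3}$ |

*Table 1: Memory and regret. The regret column shows only the dependence on $T$ and $S$.*

## 2 Preliminaries

We write $\|x\|_A=\sqrt{x^\top Ax}$, $A^+$ for the pseudoinverse, and $[n]=\{1,\dots,n\}$. Constants $0<\kappa<L$ with $\kappa<1/2$ are fixed and known, and $\lambda=L/\kappa$. The notation $O(\cdot)$ hides dependence on $\kappa$ and $L$, and $\tilde O(\cdot)$ also hides powers of $\log T$.

**Single Index Bandits.** An instance consists of a vector $\theta^*$ in the unit ball, finite subsets $\mathcal X_1,\dots,\mathcal X_T$ of the unit ball fixed before play, and a link satisfying the following condition.

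**Assumption 1.** The function $\mu:[-1,1]\to[0,1]$ satisfies $\kappa(a-b)\le\mu(a)-\mu(b)\le L(a-b)$ for all $a>b$.

This is the slope condition of [14]. The reward $y_t$ lies in $[0,1]$ and has conditional mean $\mu(x_t^\top\theta^*)$. The regret is
$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}\mu(x^\top\theta^*)-\mu(x_t^\top\theta^*)\Big).$$

**Bounded Memory.** An *$S$-bit learner* carries a state in $\{0,1\}^S$ from one round to the next. In round $t$ it may use its state, the index $t$, the set $\mathcal X_t$ and fresh randomness to choose $x_t$. It then computes its next state from all of these and $y_t$. Computation and scratch space within a round are unlimited. Let $\mathcal R(T,d,S)$ be the smallest worst-case regret of an $S$-bit learner.

## 3 Single Index Bandits with Bounded Memory

HashCut maintains a convex set $K$ containing $\theta^*$ and acts on its centroid $\bar\theta$. Its parameters are a memory budget $s\in[T]$, a resolution $h\in(0,1]$, and a confidence radius $\beta$. Set $\Lambda=8\lambda^2$. Proofs are deferred to the supplementary material.

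To keep stored numbers short, the learner rounds arm coordinates toward zero to multiples of $1/(dT)$. This changes mean rewards by $O(1/T)$. It also replaces each reward $y$ by a Bernoulli$(y)$ draw.

**Test Pairs.** Given an arm set $\mathcal X$, let $\hat x$ maximize $x^\top\bar\theta$. Assign to each arm $x$ the *scale* $\Delta\in\{h,2h,4h,\dots\}$ for which
$$\Delta\le(\hat x-x)^\top\bar\theta+h<2\Delta .$$
Divide each such range into $\lceil2\Lambda^2d\rceil$ equal intervals. The arms in one interval form a *slice*.

In each nonempty slice choose any arm $x^{(0)}$. Then choose arms $x^{(1)},\dots,x^{(d)}$ in the slice, with repetition allowed, such that every $x$ in the slice can be written as
$$x-x^{(0)}=\sum_{i=1}^d c_i\,(x^{(i)}-x^{(0)}),\qquad |c_i|\le1 .$$
Such a barycentric spanner always exists [4]. The *tests* of the slice are the triples $(\hat x,x^{(i)},\Delta)$ for $0\le i\le d$ and $(x^{(i)},x^{(0)},\Delta)$ for $i\in[d]$. Let $m=O(d^2\log(2/h))$ be a fixed upper bound on the total number of tests.

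To *run* a test $(x,x',\Delta)$, the learner pulls $x$ or $x'$ by a fair coin and observes $y$. It sets $(\hat y,\hat y')=(2y,0)$ in the first case and $(\hat y,\hat y')=(0,2y)$ in the second.

**Hashing.** The *cell* of a test is
$$\big(\Delta,\ \lfloor x^\top\bar\theta/\ell\rfloor,\ \lfloor x'^\top\bar\theta/\ell\rfloor\big),\qquad \ell=\sqrt{h\Delta}.$$
We will have $\|\bar\theta\|\le2$, and every test satisfies $|(x-x')^\top\bar\theta|\le2\Delta$. Each scale therefore has $O(\Delta/\ell^2)=O(1/h)$ possible cells. We partition all cells into $R=O(1+\log(2/h)/(sh))$ *buckets* of at most $s$ cells each.

A *group* consists of the tests run in one cell during some time interval. For a group, the learner stores only the sum of the outer products of the vectors $(1,x,x',\hat y,\hat y')$. This determines three *records* of the form
$$A=\sum_tu_tu_t^\top,\qquad G=\sum_tr_tu_t,$$
where $(x_t,x_t')$ now denotes the pair tested in round $t$:

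- The *gap record* has $u_t=x_t-x_t'$ and $r_t=\hat y_t-\hat y_t'$.
- The first *spread record* has $u_t=x_t-\bar x$ and $r_t=\hat y_t$, where $\bar x$ is the group average.
- The second spread record is defined in the same way from $x_t'$ and $\hat y_t'$.

**A Confidence Set for All Links.** Replace $\hat y_t,\hat y'_t$ by $\mu(x_t^\top\theta^*),\mu(x_t'^\top\theta^*)$. Then $G$ becomes
$$H\theta^*\quad\text{for some symmetric } H\text{ with }\kappa A\preceq H\preceq LA. \tag{1}$$
For the gap record this follows directly from Assumption 1. For a spread record with $n$ terms, also use the identity
$$\sum_ta_t(x_t-\bar x)=\frac1n\sum_{t<t'}(a_t-a_{t'})(x_t-x_{t'}).$$
Property (1) is preserved when records are added. Let $\hat\theta=A^+G$ and $\xi_\pm=\frac12(\frac1\kappa\pm\frac1L)$, and define
$$C(A,G)=\big\{\theta:\ \|\theta-\xi_+\hat\theta\|_A\le\xi_-\|\hat\theta\|_A+2\beta/\kappa\big\}.$$

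**Lemma 1.** *If $\|G-H\theta^*\|_{A^+}\le\beta$ with $H$ as in (1), then $C(A,G)$ contains every $\theta$ with $\|\theta-\theta^*\|_A\le\beta/\kappa$.*

A single record may be too noisy to exclude $\bar\theta$, and the sum of all records may hide a few informative ones. We therefore add up records on which $\bar\theta$ would err in the same way. Given $u\in\mathbb R^d$, say that $\bar\theta$ *overshoots* $u$ on a record if $\|\bar\theta\|_A\ge2\lambda\|u\|_A$. Say that it *undershoots* $u$ if
$$\tfrac{L+\kappa}2\,\bar\theta^\top Au+\tfrac{L-\kappa}2\,\|\bar\theta\|_A\|u\|_A\le\tfrac L\Lambda\|u\|_A^2. \tag{2}$$
The left side of (2) is at least $\bar\theta^\top Hu$ for every $H$ as in (1).

A *pool* of a bucket is specified by a vector $u$, one of the three kinds of record, and one of these two conditions. It is the sum of the bucket's records of that kind which meet that condition.

> **Algorithm 1 (HashCut).** Let $K$ be the ball of radius 2. Repeat the following *epoch*.
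>
> 1. Let $\bar\theta$ be the centroid of $K$. For each *level* $i=0,\dots,\lceil\log_2T\rceil$, divide the remaining rounds into *periods* of length $2^i$.
> 2. Whenever a period begins, erase the groups of its level and draw a uniformly random bucket for that level.
> 3. In each round, run each test $(x,x',\Delta)$ with probability $h/(m\Delta)$, at most one in total. If no test is run, pull $\hat x$.
> 4. Every level whose bucket contains the cell of the test adds the test to its group for that cell.
> 5. If some level has a pool $(A,G)$ with $\bar\theta\notin C(A,G)$, replace $K$ by $K\cap C(A,G)$ and end the epoch.
>
> Skip step 5 if $\lceil3d\ln(2T)\rceil$ cuts have been made, or if the new set would have empty interior.

**Theorem 1.** *Let $T\ge2$ and $d,s\in[T]$. Take $h=\min\{1,\,d\max(T^{-1/2},(sT)^{-1/3})\}$ and $\beta=C\sqrt{d\log T}$ for a sufficiently large constant $C$. Then HashCut uses $O(sd^3\log^2T)$ bits and satisfies*
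$$\mathrm{Regret}_T=\tilde O\Big(d^5\big(\sqrt T+T^{2/3}s^{-1/3}\big)\Big).$$

**Discussion.** Exploring with probability inversely proportional to the predicted gap is due to Abe and Long [1]; see also [10]. Zhu et al. [21] combine this rule with spanners. Correlating rewards with arms of similar predicted index is the idea behind the Isotron [15]. The outer loop is the classical center-of-gravity method. The new ingredients are the cells, the pools, and the analysis showing that a few random buckets suffice.

We have not optimized the power of $d$, and we make no claim about running time. There can be exponentially many pools in $d$, although this search disappears when $s=1$.

## 4 A Matching Lower Bound

**Theorem 2.** *For every $\epsilon\in(0,1/2]$ there are constants $C$ and $T_0$ with the following property. If $T\ge T_0$, $d\ge C\log T$ and $1\le S\le\sqrt T$, then every $S$-bit learner has*
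$$\mathrm{Regret}_T\ge T^{2/3-\epsilon}S^{-1/3}$$
*on some instance with two arms per round, Bernoulli rewards, and an infinitely differentiable link satisfying Assumption 1.*

The theorem holds for every fixed ratio $L/\kappa>1$, however close to one. The usual $\Omega(\sqrt T)$ bound for two Bernoulli arms [3] also applies, with a linear link. Together with Theorem 1, these bounds determine the regret exponent.

**Corollary 1.** *Suppose $d/\log T\to\infty$ and $d=T^{o(1)}$. If $S=T^{a+o(1)}$ for some $a\ge0$, and $S\ge d^4\log^2T$, then*
$$\mathcal R(T,d,S)=T^{\max\{1/2,\ (2-a)/3\}+o(1)}.$$

In particular, no algorithm has both memory $\mathrm{poly}(d,\log T)$ and regret $\mathrm{poly}(d)\,T^{2/3-\epsilon}$. Regret $\mathrm{poly}(d,\log T)\sqrt T$ requires $T^{1/2-o(1)}$ bits.

**The Hard Instance.** We divide time into $M$ blocks. Each block repeats one pair of arms, placed in its own window of width about $1/M$ on the index axis. The slope of the link varies between windows. We choose the slopes so that the rewards have almost no correlation with low-degree functions of $\theta^*$.

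A block then acts as one noisy parity of $\theta^*$ with bias $\delta\approx\sqrt{T/M^3}$. By Theorem 3 below, the learner gains almost nothing from these parities unless $S\gtrsim1/\delta^2$. We may therefore take $M\approx(TS)^{1/3}$, which gives regret about $T/M$.

**Discussion.** Removing low-degree correlations by duality is familiar from statistical query lower bounds, notably for Massart noise [6]. Our encoding of $\theta^*$ resembles planted constraint satisfaction [8]. The link in the construction has a large second derivative, which Assumption 1 permits.

## 5 Streaming with Weak Samples

Let $\sigma$ be uniform on a finite set, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of that distribution. For $j\in[M]$, let $Q_j$ be a distribution on a finite set. Suppose the functions $\phi_j(\xi,\sigma)$ satisfy
$$\mathbb E_{\xi\sim Q_j}\phi_j(\xi,\sigma)=0,\qquad|\phi_j|\le\delta\le1,\qquad\mathbb E_{\xi\sim Q_j}\langle c,\phi_j(\xi,\cdot)\rangle^2\le\eta\delta^2\|c\|^2 \tag{3}$$
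for all $\sigma$ and all functions $c$.

Under $\mathbb P_0$, the samples $\xi_j$ are independent with laws $Q_j$. Under $\mathbb P_\sigma$, they are independent with laws $(1+\phi_j(\cdot,\sigma))Q_j$. A streaming algorithm starts in a fixed state $v_0$ and computes $v_j\in\{0,1\}^S$ from $j$, $v_{j-1}$, $\xi_j$ and fresh randomness.

**Theorem 3.** *If $S\ge1$ and $\eta\le\delta^3/(24M^8)$, then for every $j\le M$,*
$$\mathbb E_\sigma\,\mathrm{TV}\big(\mathbb P_\sigma(v_j\in\cdot),\ \mathbb P_0(v_j\in\cdot)\big)\le7\delta\sqrt S .$$

For $n$-bit parities with bias $\delta$, condition (3) holds with $\eta=2^{-n}$. Garg et al. [11] proved that learning such parities from subexponentially many samples needs $\Omega(n^2/\delta)$ bits, and they conjectured $\Omega(n^2/\delta^2)$. Theorem 3 gives the quadratic dependence on $1/\delta$, without the factor $n^2$. A linear dependence would yield only $(T/S)^{2/3}$ in Theorem 2.

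The proof truncates likelihood ratios in the manner of Raz [20] and Garg, Raz and Tal [12]. Its additional observation is that the increments of the truncated ratio are nearly orthogonal along a typical stream. Any $S$ of them therefore add up to $O(\delta\sqrt S)$ rather than $O(\delta S)$.

## 6 Future Work

We have determined the memory–regret exponent for an unknown link with bounded slopes. Three questions remain. First, our upper bound assumes that the arm sets are fixed in advance, and an adversary who sees the rewards may be stronger. Second, the optimal dependence on $d$ under a memory constraint is not determined here. Third, it would be useful to know the trade-off when the arm sets are drawn independently from an unknown distribution.

# Supplementary Material

## A Proof of Lemma 1

Work on the range of $A$, which contains $G$ and $H\theta^*$. Put $b=A^{-1/2}G=A^{1/2}\hat\theta$ and $N=A^{1/2}H^{-1}A^{1/2}$. The spectrum of $N$ lies in $[1/L,1/\kappa]$, so $\|N-\xi_+I\|\le\xi_-$.

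By hypothesis, $A^{1/2}\theta^*=N(b-\zeta)$ for some $\zeta$ with $\|\zeta\|\le\beta$. Hence
$$\|A^{1/2}\theta^*-\xi_+b\|\le\xi_-\|b\|+\beta/\kappa .$$
The triangle inequality finishes the proof. ∎

We will also use two consequences of the definition of $C(A,G)$. Every $\theta\in C(A,G)$ satisfies
$$\|\theta\|_A\le\frac{\|b\|+2\beta}\kappa,\qquad\theta^\top G\ge\frac{\|b\|^2}L-\frac{2\beta\|b\|}\kappa . \tag{4}$$

## B Proof of Theorem 1

We bound the regret by the disagreement between $\bar\theta$ and $\theta^*$ on the tests. We then show that an epoch ends before much disagreement accumulates.

Define the *disagreement* of a test by
$$e=\min_{\rho\in[1/\Lambda,\Lambda]}\big|(x-x')^\top(\theta^*-\rho\bar\theta)\big|\le6 .$$
Let $e_t$ and $\ell_t$ be the disagreement and the cell width of the test run in round $t$. Both are zero if no test is run. Write $\mathbb E_t$ for expectation given the past. The sampling probabilities give
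$$\mathbb E_t\,e_t^2=\frac hm\sum_{\text{tests}}\frac{e^2}\Delta,\qquad\mathbb E_t\,\ell_t^2\le h^2. \tag{5}$$

### B.1 From Regret to Disagreement

**Lemma 2.** *The conditional expected regret in round $t$ is $O\big(h+(d^2m/h)\,\mathbb E_te_t^2\big)$.*

*Proof.* Consider a slice of scale $\Delta$, and let $E$ be the largest disagreement among its tests. The width of the slice and the definition of $e$ give
$$|(x^{(i)}-x^{(0)})^\top\theta^*|\le\frac{\Delta}{2\Lambda d}+E,\qquad(\hat x-x^{(0)})^\top\theta^*\ge\frac{\Delta-h}\Lambda-E .$$
By the spanner property, every $x$ in the slice satisfies
$$(x-\hat x)^\top\theta^*\le h+(d+1)E-\frac\Delta{2\Lambda}\le h+\frac{\Lambda(d+1)^2E^2}{2\Delta}.$$
Applied to the slice of the best arm, this bounds the index lost by $\hat x$.

Any arm $x$ pulled in a test of the slice satisfies
$$(\hat x-x)^\top\theta^*\le2\Lambda\Delta+E\le(2\Lambda+1)\Delta+E^2/\Delta .$$
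Multiply by $h/(m\Delta)$ and sum over the at most $m$ tests. Since $h\le\Delta$, testing adds at most $(2\Lambda+1)h+\sum_{\text{tests}}e^2/\Delta$ to the expected loss in index.

The regret is at most $L$ times the loss in index, plus $O(1/T)\le O(h)$ for rounding. Now apply (5). ∎

### B.2 Disagreement Forces a Cut

Call $\|\bar\theta\|_A^2+\|\theta^*\|_A^2$ the *size* of a record. Sizes add under pooling.

**Lemma 3.** *There is a constant $C_1$ with the following property. If a group has $\sum_te_t^2>C_1\sum_t\ell_t^2$, then it has a record of size at least $\sum_te_t^2/C_1$ on which $\bar\theta$ overshoots or undershoots $\theta^*$.*

*Proof.* Put $\tau=1/(16\Lambda\lambda)$, $C_1=(\Lambda/\tau)^2$ and $E^2=\sum_te_t^2$. Observe that $\|\bar\theta\|_A\le\|\theta^*\|_A/\Lambda$ implies (2) for $u=\theta^*$.

All tests in the group share a cell. Both spread records therefore have
$$\|\bar\theta\|_A\le\Big(\sum_t\ell_t^2\Big)^{1/2}\le\tau E/\Lambda .$$
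If one of them has $\|\theta^*\|_A\ge\tau E$, then $\bar\theta$ undershoots on it and we are done. Otherwise the vectors
$$v=\big((x_t-x_t')^\top\theta^*\big)_t,\qquad\bar v=\big((x_t-x_t')^\top\bar\theta\big)_t$$
are each within $2\tau E$ of a constant vector.

The gap record has $\|\theta^*\|_A=\|v\|$ and $\|\bar\theta\|_A=\|\bar v\|$. By the definition of $e_t$,
$$E\le\|v-\rho\bar v\|\quad\text{for all }\rho\in[1/\Lambda,\Lambda]. \tag{6}$$
Taking $\rho=1$ shows that $\|v\|+\|\bar v\|\ge E$, so the size of this record is at least $E^2/2$. We are done if $\|\bar v\|\ge2\lambda\|v\|$ or $\|\bar v\|\le\|v\|/\Lambda$.

In the remaining case, $\rho=\|v\|/\|\bar v\|$ lies in $[1/\Lambda,\Lambda]$ and both norms are at least $E/(2\Lambda)$. Let $\mathbf 1$ denote the constant unit vector with positive entries. Normalizing at most doubles relative distances, so there are signs $a,\bar a$ with
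$$\Big\|\frac v{\|v\|}-a\mathbf 1\Big\|\le\frac{4\tau E}{\|v\|},\qquad\Big\|\frac{\bar v}{\|\bar v\|}-\bar a\mathbf 1\Big\|\le\frac{4\tau E}{\|\bar v\|}.$$
If $a=\bar a$, then $\|v-\rho\bar v\|\le4\tau(1+\Lambda)E<E$, which contradicts (6). Hence $a=-\bar a$. The cosine of the angle between $v$ and $\bar v$ is then at most
$$-1+\frac{(16\Lambda\tau)^2}{2}\le-\frac{L-\kappa}{L+\kappa}.$$
The left side of (2) is therefore nonpositive, and $\bar\theta$ undershoots on the gap record. ∎

**Lemma 4.** *Let $(A,G)$ be a pool defined by $u=\theta^*$. If $\|G-H\theta^*\|_{A^+}\le\beta$ and $\bar\theta\in C(A,G)$, then the pool has size $O(\beta^2)$.*

*Proof.* Suppose first that the pool is defined by overshooting. Then $\|\bar\theta\|_A\ge2\lambda\|\theta^*\|_A$ holds for the sum as well. With $b$ as in Section A,
$$\|b\|\le L\|\theta^*\|_A+\beta\le\kappa\|\bar\theta\|_A/2+\beta .$$
By (4), $\|\theta^*\|_A\le\|\bar\theta\|_A\le6\beta/\kappa$.

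Suppose next that the pool is defined by undershooting. Summing (2) over its records gives
$$\bar\theta^\top G\le(L/\Lambda)\|\theta^*\|_A^2+\beta\|\bar\theta\|_A .$$
Both $\bar\theta$ and $\theta^*$ satisfy (4). If $\|b\|\ge2\beta$, both have $A$-norm at most $2\|b\|/\kappa$. Since $\Lambda=8\lambda^2$, we obtain
$$\frac{\|b\|^2}L-\frac{2\beta\|b\|}\kappa\le\frac{\|b\|^2}{2L}+\frac{2\beta\|b\|}\kappa .$$
Thus $\|b\|\le8\lambda\beta$ in all cases, and (4) bounds the size. ∎

Give round $t$ the *weight* $\omega_t=e_t^2-C_1\ell_t^2\le36$. By Lemma 3, the total weight stored at a level is at most $C_1$ times the total size of its six pools with $u=\theta^*$. Lemma 4 then gives a threshold $\Theta=O(\beta^2)$, which we take larger than 36, with the following property.

> $(\ast)$ If all pools of a level satisfy $\|G-H\theta^*\|_{A^+}\le\beta$ and the level stores weight at least $\Theta$, then some pool excludes $\bar\theta$.

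### B.3 Completing the Proof

Fix an epoch and condition on the history at its start. Consider the continuation in which step 5 is never executed. It agrees with the true run until the epoch ends. Because the arm sets are fixed, three sources of randomness in this continuation can be exposed in turn: the tests run, the buckets drawn, and finally the fair coins and rewards. The first two are independent.

*Concentration.* Condition on the tests and buckets. This fixes all vectors $u_t$, and hence which records belong to each pool. Membership depends on the signs of $O(s)$ polynomials of degree at most four in $u$. Any $N\ge d$ such polynomials have at most $(O(N/d))^d$ sign patterns [19]. A level therefore has at most $(O(s))^d$ pools at any time.

For one pool, $\|G-\mathbb EG\|_{A^+}$ is the norm of the projection of $(r_t-\mathbb Er_t)_t$ onto a fixed subspace of dimension at most $d$. The coordinates of this vector are independent and bounded. Hoeffding's inequality and a $1/2$-net of the unit sphere bound the norm by $O(\sqrt{d+\log(1/p)})$ with probability $1-p$. Rounding contributes $\|\mathbb EG-H\theta^*\|_{A^+}=O(1)$.

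Take a union bound over pools, levels and times. With probability at least $1-T^{-2}$, every pool satisfies $\|G-H\theta^*\|_{A^+}\le\beta$.

*Sampling.* Now condition only on the tests, which fixes the weights. Let $t^*$ be the first time the epoch's total weight reaches $W=\Theta R(1+2\ln T)$, if there is one. Call a pair consisting of a period and a bucket *heavy* if the bucket receives weight at least $\Theta$ in the part of the period up to $t^*$.

The periods form a binary tree, and no leaf is heavy. Fix a bucket with total weight $W'$ up to $t^*$. Starting at the root, split heavy periods until none is left. If this takes $k$ splits, it leaves $k+1$ periods of weight below $\Theta$, so $k\ge W'/\Theta-1$.

Summing over buckets gives at least $W/\Theta-R=2R\ln T$ heavy pairs. Each period draws its bucket independently, so the probability that no heavy pair is drawn is at most $e^{-2\ln T}=T^{-2}$. If one is drawn, $(\ast)$ supplies a cut by time $t^*$.

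*Number of epochs.* With probability at least $1-2/T$, the concentration and sampling events hold in all epochs. Since $\|A\|\le4T$, Lemma 1 then shows that $K$ always contains the ball of radius $1/T$ around $\theta^*$.

A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume [13]. Each cut leaves $K$ inside such a halfspace, so there are fewer than $3d\ln(2T)$ cuts. Step 5 is thus never skipped, and every epoch has weight at most $W+36$. It follows that
$$\mathbb E\sum_t\omega_t=\tilde O(d^2R).$$

*Regret.* Lemma 2 and (5) now give
$$\mathrm{Regret}_T=O\Big(hT+\frac{d^2m}h\Big(C_1h^2T+\mathbb E\sum_t\omega_t\Big)\Big)=\tilde O\Big(d^4hT+\frac{d^6}h+\frac{d^6}{sh^2}\Big).$$
Substituting $h$ proves the bound when $h<1$. When $h=1$, the claimed bound is at least $T$ and holds trivially.

*Memory.* A group takes $O(d^2\log T)$ bits. The learner keeps at most $s$ groups for each of $O(\log T)$ levels. For each of the $O(d\log T)$ cuts, it keeps the kind of record and the at most $s$ groups that were pooled. These determine $K$ and $\bar\theta$ exactly. Bucket names and counters take $O(\log^2T)$ further bits. The total is $O(sd^3\log^2T)$. ∎

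## C Proof of Theorem 2

In this section constants may also depend on $\epsilon$, and $T$ is sufficiently large. Choose $\alpha\in(0,1/2)$ and $\gamma\in(0,1)$ with $[\alpha(1-\gamma),\alpha(1+\gamma)]\subset[\kappa,L]$. Define the constants
$$K_0=\lceil128/\gamma^2\rceil,\qquad D=\lceil2^{48K_0/\epsilon}\rceil,\qquad J=\lceil2/\epsilon\rceil .$$
Let $r=\lfloor\epsilon\log_2T/(3K_0)\rfloor$ and $k=K_0r$, and set
$$\delta_0=\frac{2^{-2k}}{\sqrt S},\qquad M=\big\lceil(T/\delta_0^2)^{1/3}\big\rceil,\qquad n=\lfloor T/M\rfloor,\qquad h=\frac1{64M}.$$
These choices give
$$T^{\epsilon/4}\le2^k\le T^{\epsilon/3},\qquad D^r\ge T^{12},\qquad\delta_0^J\le\frac1T\le\delta_0,\qquad M\le T,\qquad2h\sqrt n\le\delta_0 . \tag{7}$$
The instance has dimension $kD+1=O(\log T)$. Larger dimensions are handled by padding with zeros.

### C.1 Removing Low-Degree Correlations

For $w\in\{\pm1\}^k$, let
$$q(w)=1+\frac{\sum_iw_i-1}{k}.$$
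Then $1/k\le|q(w)|\le2$, and $q(w)<0$ only at $w=(-1,\dots,-1)$. The *bulk* is the set where $|q(w)-1|\le\gamma/3$.

Let $u_0,\dots,u_J$ be equally spaced points of $[1-\gamma/3,1+\gamma/3]$, with Lagrange basis polynomials $\mathcal L_0,\dots,\mathcal L_J$.

**Lemma 5.** *There are functions $\pi_0,\dots,\pi_J$ on $\{\pm1\}^k$, bounded by a constant and summing to one, such that:*

1. *$\pi_i\ge0$ on the bulk;*
2. *$\pi_i=\mathcal L_i(q)$ off the bulk;*
3. *$\pi_i-\frac1{J+1}$ is orthogonal to every polynomial of degree less than $r$.*

*Proof.* By Hoeffding's inequality, a uniform $w$ lies off the bulk with probability at most $2e^{-\gamma^2k/32}\le2e^{-4r}$.

Let $p$ have degree less than $r$. Bonami's inequality $\|p\|_4\le3^{r/2}\|p\|_2$ [18] and Hölder's inequality give $\|p\|_2\le3^r\|p\|_1$. By Cauchy–Schwarz,
$$\mathbb E|p|1_{\rm off}\le\sqrt2\,(3e^{-2})^r\|p\|_1 .$$
Hence $\mathbb E|p|1_{\rm off}\le o(1)\,\mathbb E|p|1_{\rm bulk}$, uniformly in $p$.

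Put $g_i=(\mathcal L_i(q)-\frac1{J+1})1_{\rm off}$. These functions are bounded and sum to zero. On polynomials of degree less than $r$, the functional $p\mapsto\mathbb E\,g_ip$ has norm $o(1)$ with respect to $\mathbb E|p|1_{\rm bulk}$. By the Hahn–Banach theorem, it equals $p\mapsto\mathbb E\,c_ip$ for some $c_i$ supported on the bulk with $\|c_i\|_\infty=o(1)$.

Choose such $c_i$ for $i\ge1$, and let $c_0=-\sum_{i\ge1}c_i$. Then $\pi_i=\frac1{J+1}+g_i-c_i$ has the required properties. ∎

Given $w$, define a random *gap* $f$ as follows. Off the bulk, $f=q(w)$. On the bulk, $f=u_i$ with probability $\pi_i(w)$. In both cases $|f/q(w)-1|\le\gamma$ and $1/k\le|f|\le2$.

### C.2 The Instance

Draw $\sigma$ uniformly from $\{\pm1\}^{[k]\times[D]}$ and set
$$\theta^*=\Big(\frac12,\ \frac{\sigma}{2\sqrt{kD}}\Big).$$
For each block $j\in[M]$, independently draw a uniform *code* $(a,b)\in[D]^k\times\{\pm1\}^k$. Define
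$$w^j=(b_i\sigma_{i,a_i})_{i\in[k]},\qquad z_j=\frac1k\sum_{i=1}^kb_i\,\mathbf e_{(i,a_i)},$$
where $\mathbf e_{(i,a)}$ is a standard basis vector. Draw a gap $f_j$ given $w^j$.

Let $t_j=16hj\le1/4$. Block $j$ lasts $n$ rounds and offers the two arms
$$x_j^0=(2t_j,\ 0),\qquad x_j^1=\big(2t_j+2h(1-1/k),\ 2h\sqrt{kD}\,z_j\big).$$
Both lie in the unit ball. Their inner products with $\theta^*$ are $t_j$ and $t_j+hq(w^j)$. Any leftover rounds repeat the last pair, and we ignore their regret.

Fix a smooth function $\psi$ that vanishes outside $[-8,8]$ and has $\psi(u)=u$ on $[-2,2]$ and $|\psi'|\le1$. The link is
$$\mu(t)=\frac12+\alpha t+\alpha h\sum_{j=1}^M\Big(\frac{f_j}{q(w^j)}-1\Big)\psi\Big(\frac{t-t_j}h\Big).$$
The supports of the summands have disjoint interiors, so $\mu'\in[\kappa,L]$. Also $\mu(\pm1)=\frac12\pm\alpha$. Thus every realization satisfies Assumption 1.

Rewards are Bernoulli. In block $j$, arm $x^0_j$ has mean $p_j=\frac12+\alpha t_j\in[\frac12,\frac58]$, and arm $x_j^1$ has mean $p_j+\alpha hf_j$. So $x_j^0$ is the better arm exactly when $w^j=(-1,\dots,-1)$, and each wrong pull costs at least $\alpha h/k$.

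### C.3 One Block Is One Weak Sample

Fix a block and drop the index $j$. Draw the $n$ potential rewards of $x^1$ in advance as a table $o\in\{0,1\}^n$. Let $P_f$ be its law when the gap is $f$. The rewards of $x^0$ have a known law, so they can be treated as the learner's own randomness. The learner's state after the block is then a random function of its previous state and $\xi=(a,b,o)$.

Write $\zeta_t=(o_t-p)/\sqrt{p(1-p)}$ and $\nu=\alpha h/\sqrt{p(1-p)}\le2h$. Then
$$\frac{P_f(o)}{P_0(o)}=\prod_{t=1}^n(1+f\nu\zeta_t)=\sum_{l=0}^nf^lU_l(o),\qquad\|U_l\|_{L^2(P_0)}=\nu^l\binom nl^{1/2}\le\delta_0^l, \tag{8}$$
because products of distinct $\zeta_t$ are orthonormal under $P_0$.

Lagrange interpolation is exact through degree $J$. Therefore, for $|f|\le2$,
$$\|P_f-P_0\|_1=O(\delta_0),\qquad\Big\|P_f-\sum_i\mathcal L_i(f)P_{u_i}\Big\|_1=O(\delta_0^{J+1}). \tag{9}$$
Let $\bar P$ be the average of the $P_{u_i}$, and let $Y_i=P_{u_i}/\bar P-1$. By (9) and Lemma 5, the law of $o$ given $w$ is within $O(\delta_0^{J+1})$ in $\ell_1$ of the signed measure
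$$\sum_i\pi_i(w)P_{u_i}=\bar P\cdot\Big(1+\sum_i\big(\pi_i(w)-\tfrac1{J+1}\big)Y_i\Big).$$

We next make the perturbation uniformly small. Call $o$ *typical* if $|\sum_t(o_t-p)|\le\sqrt n\log T$. By Hoeffding's inequality, atypical tables have probability $e^{-\Omega(\log^2T)}$ under every $P_f$ with $|f|\le2$. For typical tables, taking logarithms in (8) gives $Y_i=O(\delta_0\log T)$. Define
$$\tilde Y_i=Y_i1_{\rm typical}-\mathbb E_{\bar P}[Y_i1_{\rm typical}],\qquad\phi(\xi,\sigma)=\sum_i\big(\pi_i(w)-\tfrac1{J+1}\big)\tilde Y_i(o).$$
Since $\mathbb E_{\bar P}Y_i=0$, we have $\mathbb E_{\bar P}|\tilde Y_i-Y_i|=e^{-\Omega(\log^2T)}$.

Let $Q$ be the product of the uniform law on codes and $\bar P$. Then $\mathbb E_Q\phi=0$, and $|\phi|\le\delta$ for some $\delta\in[\delta_0,1]$ with $\delta=O(\delta_0\log T)$. For every $\sigma$, the true law of $\xi$ is within $O(\delta_0^{J+1})$ of $(1+\phi(\cdot,\sigma))Q$ in total variation.

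It remains to check the last condition in (3). For fixed $o$, Lemma 5 lets us write
$$\phi=\sum_{U\subset[k],\,|U|\ge r}\hat\phi_o(U)\prod_{i\in U}b_i\sigma_{i,a_i},\qquad\sum_U\hat\phi_o(U)^2\le\delta^2 .$$
Let $c$ be any function of $\sigma$, with Fourier coefficients $\hat c$. Averaging over $b$ removes the cross terms, and Parseval's identity gives
$$\mathbb E_{a,b}\langle c,\phi\rangle^2=\sum_{|U|\ge r}\hat\phi_o(U)^2\,\mathbb E_a\,\hat c\big(\{(i,a_i):i\in U\}\big)^2\le D^{-r}\delta^2\|c\|^2 .$$
Thus (3) holds with $\eta=D^{-r}$. By (7), $\eta\le\delta^3/(24M^8)$.

### C.4 Completing the Proof

Fix a round in block $j$. We modify the joint law of $\sigma$, the code of block $j$, and the learner's choice in that round in three steps.

1. Replace the table of block $j$ by an independent draw from $P_0$. By (9), this costs $O(\delta_0)$ in total variation.
2. Replace the law of each earlier block by $(1+\phi)Q$. The blocks are independent given $\sigma$, so this costs $O(M\delta_0^{J+1})=O(\delta_0)$.
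3. Replace the state at the start of block $j$ by one drawn under $\mathbb P_0$, independently of $\sigma$. By Theorem 3, this costs at most $7\delta\sqrt S=O(2^{-2k}\log T)$.

The total cost is $o(2^{-k})$. After these changes, $\sigma$ is uniform given the code and the learner's choice, and so is $w^j$. The choice is therefore wrong with probability at least $2^{-k}$. In the original experiment it is wrong with probability at least $2^{-k-1}$.

We have $n\ge T/(2M)$ and $M\le2(TS)^{1/3}2^{4k/3}$. The regret averaged over the random instance is thus at least
$$Mn\cdot\frac{\alpha h}k\cdot2^{-k-1}\ge\frac{\alpha\,2^{-7k/3}}{512k}\cdot\frac{T^{2/3}}{S^{1/3}}\ge\frac{T^{2/3-\epsilon}}{S^{1/3}},$$
where the last step uses (7). Some realization of the instance attains this bound. ∎

## D Proof of Theorem 3

Put $\varepsilon=5\delta\sqrt S$ and $\Gamma=M/\delta$. We may assume $\varepsilon\le1$, since otherwise the claim is trivial. Unmarked expectations refer to $\mathbb P_0$, and we ignore states of probability zero.

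**Truncated Likelihood Ratios.** To each time $j$ and state $v$ we attach a nonnegative function $F_j(v)$ of $\sigma$. Start with $F_0=1$, and define
$$g_j=F_{j-1}(v_{j-1})\,\phi_j(\xi_j,\cdot),\qquad F_j^\circ(v)=\mathbb E\big[F_{j-1}(v_{j-1})+g_j\,\big|\,v_j=v\big].$$
Call $v$ *good* at time $j$ if $\|(F_j^\circ(v)-1)_+\|\le\varepsilon$. Let $F_j(v)=\min\{F_j^\circ(v),\Gamma\}$ if $v$ is good, and $F_j(v)=0$ otherwise. Then
$$\|F_j(v)\|\le2,\qquad\|g_j\|\le2\delta,\qquad\|F_j^\circ(v)\|\le4 .$$

Two pointwise inequalities follow by induction from $F_j\le F_j^\circ$:
$$\mathbb P_\sigma(v_j=v)\ge\mathbb P_0(v_j=v)\,F_j(v)(\sigma), \tag{10}$$
$$F_j^\circ(v)\le1+\mathbb E\Big[\sum_{i\le j}g_i\,\Big|\,v_j=v\Big]. \tag{11}$$
For (10), note that $1+\phi_j$ is the likelihood ratio of the new sample. For (11), note that $v_j$ is independent of $g_1,\dots,g_{j-1}$ given $v_{j-1}$. Consequently
$$\mathbb E\Big[\,\mathbb E\Big[\sum_{i<j}g_i\,\Big|\,v_{j-1}\Big]\,\Big|\,v_j\Big]=\mathbb E\Big[\sum_{i<j}g_i\,\Big|\,v_j\Big].$$

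Whenever $(F_j^\circ(v)-1)_+$ is nonzero, let $c_{j,v}$ be its normalization to unit length. These are at most $M2^S$ nonnegative functions, and they do not depend on the realized stream. By (11),
$$\|(F_j^\circ(v)-1)_+\|\le\mathbb E\Big[\sum_{i\le j}\langle c_{j,v},g_i\rangle\,\Big|\,v_j=v\Big]. \tag{12}$$

**Few Increments Matter, and They Are Nearly Orthogonal.** Let $c$ be any function determined before $\xi_i$ is drawn. By (3), the conditional second moment of $\langle c,g_i\rangle$ is at most $\eta\delta^2\Gamma^2\|c\|^2$. Hence
$$\mathbb P_0\Big(|\langle c,g_i\rangle|>\frac{\delta\|c\|}M\ \Big|\ \text{past}\Big)\le p:=\eta\Gamma^2M^2\le\frac\delta{24M^4}. \tag{13}$$
Let $\mathcal G$ be the event that both of the following hold:

- For all $i'<i$, we have $|\langle g_{i'},g_i\rangle|\le2\delta^2/M$.
- For each $c_{j,v}$, at most $S$ indices $i$ have $|\langle c_{j,v},g_i\rangle|>\delta/M$.

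By (13), the first condition fails with probability at most $M^2p$. The second fails with probability at most $M2^S(Mp)^{S+1}\le M^2p$. Thus $\mathbb P_0(\mathcal G^c)\le2M^2p$.

On $\mathcal G$, let $I$ be the set of exceptional indices $i\le j$ for $c_{j,v}$. Since $|I|\le\min\{S,M\}$,
$$\sum_{i\le j}\langle c_{j,v},g_i\rangle\le\delta+\Big\|\sum_{i\in I}g_i\Big\|\le\delta+\sqrt{4\delta^2S+2\delta^2S}\le4\delta\sqrt S .$$
Off $\mathcal G$, the same sum is at most $2\delta M$. By (12), a state that is not good must have $\mathbb P_0(\mathcal G^c\mid v_j=v)>1/(2M)$. Markov's inequality gives
$$\mathbb P_0(v_j\text{ is not good})\le4M^3p .$$

**Truncation Loses Little Mass.** Since $\phi_j$ has mean zero, $F_j^\circ(v_j)$ and $F_{j-1}(v_{j-1})$ have the same average over the stream and $\sigma$.

Setting the function to zero at states that are not good reduces this average by at most $16M^3p$. At a good state, $\|F_j^\circ\|\le2$ and $(F_j^\circ-\Gamma)_+\le(F_j^\circ)^2/(4\Gamma)$, so capping reduces it by at most $1/\Gamma$. Over all steps,
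$$1-\mathbb E\,\mathbb E_\sigma F_j(v_j)\le16M^4p+M/\Gamma\le2\delta .$$
Finally, (10) bounds the average total variation distance by
$$\mathbb E\,\mathbb E_\sigma\big(1-F_j(v_j)\big)_+=\mathbb E\,\mathbb E_\sigma\big(F_j(v_j)-1\big)_++1-\mathbb E\,\mathbb E_\sigma F_j(v_j)\le\varepsilon+2\delta\le7\delta\sqrt S .\qquad∎$$
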